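\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbbm 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\B}{\mathcal B}
\newcommand{\HS}{\mathrm{HS}}

\title{Uniform validity of the bootstrap for the area between\\ the P--P plot and the P--P curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The P--P process has a limit in $L^1[0,1]$ only when the P--P curve is absolutely continuous, and even among smooth curves the limit is not approached uniformly. We prove that the bootstrap nevertheless estimates the distribution of its $L^1$ norm consistently, uniformly over all bivariate distributions, with a worst-case Wasserstein error of exact order $n^{-1/4}$. This yields confidence balls for P--P and ROC curves whose uniform validity requires neither smoothness nor continuity.
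\end{abstract}

\section{Main results and discussion}\label{sec:main}

Write $\mathcal P$ for the set of all probability distributions on $\mathbb R^2$, and let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with distribution $P\in\mathcal P$. Denote the marginal cumulative distribution functions (cdfs) by $F$ and $G$, and their empirical versions by $F_n$ and $G_n$. The bootstrap cdfs $F_n^*$ and $G_n^*$ give weight $W_i/n$ to the $i$th pair, where $(W_1,\ldots,W_n)$ is multinomial with $n$ trials and equal cell probabilities, independent of the data. The symbols $\E_W$ and $\PP_W$ refer to the weights alone. Using left-continuous generalized inverses, define on $(0,1)$ the P--P curve, the P--P plot and its bootstrap version,
\[
R=F\circ G^{-1},\qquad R_n=F_n\circ G_n^{-1},\qquad R_n^*=F_n^*\circ (G_n^*)^{-1},
\]
and the processes
\[
Z_n=\sqrt n(R_n-R),\qquad Z_n^*=\sqrt n(R_n^*-R_n).
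\]
Apart from orientation, $R$ is the receiver operating characteristic (ROC) curve. Throughout, $K$ stands for a finite universal constant that may change from line to line.

\citet{BKa} prove that $Z_n$ has a limit in distribution in $L^1[0,1]$ precisely when $R$ is absolutely continuous, and they justify the bootstrap at each fixed $P$ with that property. A lemma in their necessity proof shows that $\|Z_n\|_1$ is uniformly integrable whatever $R$ may be. Thus the area $\|R_n-R\|_1$ between the plot and the curve is of order at most $n^{-1/2}$ even when the process has no limit. We ask whether the distribution of this area can be estimated accurately for all $P$ at once.

Let $J_n(x)=\PP(\|Z_n\|_1\le x)$ and $J_n^*(x)=\PP_W(\|Z_n^*\|_1\le x)$. We measure the error of the bootstrap by the Wasserstein distance
\[
\Delta_n=\int_0^\infty|J_n^*(x)-J_n(x)|\dd x.
\]

\begin{theorem}\label{thm:main}
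We have
\[
\tfrac1{100}\,n^{-1/4}\le\sup_{P\in\mathcal P}\E\Delta_n\le Kn^{-1/4},
\]
where the upper bound holds for every $n$ and the lower bound for all sufficiently large $n$.
\end{theorem}

The supremum includes discrete and singular margins, P--P curves with jumps, and every form of dependence within pairs.

To state the consequences for inference, fix a level $\gamma\in(0,1)$ and let $c_n^*=\inf\{x:J_n^*(x)\ge\gamma\}$. The $L^1$ ball with center $R_n$ and radius $(c_n^*+\epsilon)/\sqrt n$ contains $R$ with probability
\[
\Pi_n(P,\epsilon)=\PP(\|Z_n\|_1\le c_n^*+\epsilon).
\]
For $\eta\in(0,1/2)$, let $\mathcal P_\eta$ consist of those $P$ such that $\eta\le\int_0^1R(u)\dd u\le1-\eta$ and such that no function of $X$ has correlation greater than $1-\eta$ with a function of $Y$. The first condition keeps the area under the curve away from its extremes. The second is automatic for independent samples.

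\begin{theorem}\label{thm:coverage}
\begin{enumerate}
\item[(a)] For all $P\in\mathcal P$, all $n$ and all $\epsilon>0$,
\[
\Pi_n(P,\epsilon)\ge\gamma-K(n^{1/4}\epsilon)^{-1/2}\quad\text{and}\quad\Pi_n(P,-\epsilon)\le\gamma+K(n^{1/4}\epsilon)^{-1/2}.
\]
\item[(b)] For every $\eta\in(0,1/2)$ we have $\sup_{P\in\mathcal P_\eta}|\Pi_n(P,0)-\gamma|\to0$.
\item[(c)] For fixed $P$ we have $\Pi_n(P,0)\to\gamma$ if and only if none of the following holds: $R\equiv0$; $R\equiv1$; $X=Y$ a.s.\ with $F$ continuous.
\end{enumerate}
\end{theorem}

By (a), enlarging the radius by any amount of larger order than $n^{-3/4}$ gives asymptotic coverage of at least $\gamma$, uniformly over all of $\mathcal P$. By (b), no enlargement is needed on $\mathcal P_\eta$, and there the coverage is uniformly asymptotically exact. In each of the three exceptional cases in (c), the area is not random.

These results cannot be obtained by making the Gaussian limit theorem uniform. When $R$ is absolutely continuous with density $r$, the limit of $Z_n$ is $\mathcal R=\B_1\circ R-r\B_2$. Here $\B_1$ and $\B_2$ are jointly Gaussian Brownian bridges with $\mathrm{Cov}(\B_1(u),\B_2(v))=C(u,v)-uv$, and $C$ is a copula for $P$. Take independent samples and $R(u)=u+\sin(2\pi ku)/(4\pi k)$. As $k\to\infty$ with $n$ fixed, $\E\|Z_n\|_1$ approaches its value for $R(u)=u$, and that value tends to $\sqrt\pi/4$ as $n\to\infty$. In contrast, as $k\to\infty$,
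\[
\E\|\mathcal R\|_1\to\sqrt{\frac\pi{32}}\int_0^1\sqrt{1+\big(1+\tfrac12\cos2\pi v\big)^2}\dd v>\frac{\sqrt\pi}4,
\]
by Jensen's inequality. Uniformity therefore fails already among analytic curves with $1/2\le r\le3/2$.

The bootstrap succeeds because it retains the structure of $R$ at scale $n^{-1/2}$, which linearization discards. Sampling moves the graph of $R$ by a random map of the unit square that is nearly a translation at this scale. The plot thus has nearly the same fine structure as the curve, in a slightly wrong place, and an area is insensitive to the misplacement. Theorem \ref{thm:process} below makes this precise for the whole process: the upper bound in Theorem \ref{thm:main} holds for $Z_n$ itself, in a transport metric that generates the usual topology of $L^1[0,1]$. The argument is in the spirit of the connection between local equivariance and bootstrap success drawn by \citet{Be97}.

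Earlier approximations for P--P and ROC processes, such as those of \citet{ACH87}, \citet{BCV08} and \citet{HHZ08}, assume smoothness. The weakest assumption known to us is the absolute continuity used by \citet{BKa} and, in a testing problem, by \citet{BC26}. Those results concern a fixed distribution and provide no rate. Bands built from Kolmogorov--Smirnov bands for the two margins, as in \citet{Ca94}, need no smoothness but are conservative. For empirical processes, uniformity in $P$ goes back to \citet{GZ91} and \citet{SW92}. Transferring it to a nonlinear statistic by the delta-method requires a uniformly negligible remainder \citep{Ka19}, which the example above rules out. \citet{BSV14} and \citet{ZH20} accommodate discontinuous derivatives by changing the metric, at a fixed distribution and in order to recover a weak limit.

For fixed $P$ our proofs also identify the limit of the area. If $\mathrm dR=r\dd u+\mathrm d\mu_s$ is the Lebesgue decomposition, then
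\begin{equation}\label{eq:limit}
\|Z_n\|_1\rightsquigarrow\int_0^1|\B_1(R(u))-r(u)\B_2(u)|\dd u+\int|\B_2|\dd\mu_s,
\end{equation}
where $\rightsquigarrow$ denotes convergence in distribution. \citet{BKb} point out a one-sample counterpart: the $L^1$ norm of the quantile process can converge when that process does not, because it equals the $L^1$ norm of the empirical process. Here both axes are random, so interchanging them does not remove the nonlinearity.

The upper and lower bounds in Theorem \ref{thm:main} are proved in Sections \ref{sec:upper} and \ref{sec:lower}, and Theorem \ref{thm:coverage} in Section \ref{sec:coverage}. Section \ref{sec:indep} treats unequal sample sizes. The lower bound uses strongly dependent pairs, and we do not determine whether a faster rate holds on $\mathcal P_\eta$.

\section{Uniformity of the bootstrap approximation}\label{sec:upper}

Let $\Psi$ be the class of functions $\psi:[0,1]\times\mathbb R\to\mathbb R$ satisfying
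\[
|\psi(u,z)-\psi(u,z')|\le|z-z'|,\qquad|\psi(u,z)-\psi(u',z)|\le(1+|z|)|u-u'|.
\]
For $f,g\in L^1[0,1]$ put
\[
d(f,g)=\sup_{\psi\in\Psi}\left|\int_0^1\psi(u,f(u))\dd u-\int_0^1\psi(u,g(u))\dd u\right|.
\]
This is a weighted version of the $TL^1$ metric of \citet{GS16}, written in dual form. Clearly $d(f,g)\le\|f-g\|_1$. If $g_0$ has Lipschitz constant $L\ge1$, then the choice $\psi(u,z)=|z-g_0(u)|/L$ gives $\|f-g\|_1\le2\|g-g_0\|_1+Ld(f,g)$. Since Lipschitz functions are dense, $d$ is a metric that generates the norm topology.

\begin{theorem}[Uniformity]\label{thm:process}
For all $P\in\mathcal P$ and all $n$,
\[
\E\sup_h\big|\E_Wh(Z_n^*)-\E h(Z_n)\big|\le Kn^{-1/4},
\]
where the supremum is over all $h:L^1[0,1]\to\mathbb R$ that are $1$-Lipschitz with respect to $d$.
\end{theorem}

The supremum depends only on the ordering of the data, so it is measurable. It dominates $\Delta_n$ because $\psi(u,z)=|z|$ belongs to $\Psi$. Hence Theorem \ref{thm:process} contains the upper bound in Theorem \ref{thm:main}. It applies equally to one-sided areas and to areas with Lipschitz weights.

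The metric $d$ cannot be replaced by the norm. Let $X=1/2$, let $Y$ be uniform on $[0,1]$, and let $h(f)=\int_0^{1/2}\max(-f(u),0)\dd u$. Then $h(Z_n)=0$, whereas
\[
h(Z_n^*)=\sqrt n\,\big(\min\{G_n^*(1/2),1/2\}-G_n(1/2)\big)^+
\]
has a nondegenerate limit in distribution.

The proof of Theorem \ref{thm:process} uses two lemmas. The first is a bootstrap bound for sums in a Hilbert space. Theorem 1 of \citet{EMZ20} would give it up to a logarithmic factor. We avoid that factor by exploiting the decay of the eigenvalues in a Lindeberg argument with Gaussian likelihood ratios, related to those of \citet{Zh18} and \citet{Bo20}.

\begin{lemma}\label{lem:hilbert}
Let $\xi_1,\ldots,\xi_n$ be independent copies of a centered random element $\xi$ of $\ell^2$ whose $j$th coordinate is bounded in absolute value by $1/j$, for each $j$. Then
\[
\E\sup_h\Big|\E_Wh\Big(n^{-1/2}\sum_i(W_i-1)\xi_i\Big)-\E h\Big(n^{-1/2}\sum_i\xi_i\Big)\Big|\le Kn^{-1/4},
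\]
where the supremum is over all $1$-Lipschitz $h:\ell^2\to\mathbb R$.
\end{lemma}

\begin{proof}
Let $p=\lceil\sqrt n\rceil$. Deleting all coordinates after the $p$th changes each normalized sum by at most $2p^{-1/2}$ in mean norm, so we may work in $\mathbb R^p$. Let $\varrho$ denote the Wasserstein distance of order one between the laws of two random vectors. Let $\Sigma$ be the covariance matrix of $\xi$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. We have $|\xi|^2\le2$ and
\[
j\sigma_{2j}\le\sum_{i>j}\sigma_i\le\sum_{i>j}\Sigma_{ii}\le1/j,
\]
so $\sigma_j\le9/j^2$ for all $j$. Our first aim is to show that, for $\zeta\sim N(0,\Sigma)$,
\begin{equation}\label{eq:clt}
\varrho\Big(n^{-1/2}\sum_i\xi_i,\ \zeta\Big)\le Kn^{-1/4}.
\end{equation}

Let $N_k\sim N(0,M_k)$, where $M_k=16I_p+k\Sigma$, be independent of the other variables. Add $n^{-1/2}N_0$ to both vectors in \eqref{eq:clt}, and replace the $\xi_i$ one at a time by independent copies of $\zeta$. This bounds the left side of \eqref{eq:clt} by
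\begin{equation}\label{eq:lindeberg}
8\sqrt{p/n}+n^{-1/2}\sum_{k=0}^{n-1}\varrho(N_k+\xi,N_k+\zeta).
\end{equation}
Fix $k$ and drop it from the notation. For $x\in\mathbb R^p$ define
\[
L_x=\exp\big(\langle x,M^{-1}N\rangle-\tfrac12\langle x,M^{-1}x\rangle\big),\qquad\tilde L_x=L_x-1-\langle x,M^{-1}N\rangle.
\]
A Gaussian calculation gives $\E\tilde L_x\tilde L_y=e^{q}-1-q$ with $q=\langle x,M^{-1}y\rangle$. In computing $\varrho$ it is enough to use smooth $h$ with $|\nabla h|\le1$. For such $h$,
\[
\E h(N+x)-\E h(N)=\int_0^1\E\big[\langle\nabla h(N),x\rangle L_{sx}\big]\dd s.
\]
Integrate over $x$ against the laws of $\xi$ and $\zeta$, and subtract. The first two moments agree, so $L$ may be replaced with $\tilde L$, and
\begin{equation}\label{eq:onestep}
\varrho(N+\xi,N+\zeta)\le\int_0^1\Big(\E\big|\E[\xi\tilde L_{s\xi}\mid N]\big|+\E\big|\E[\zeta\tilde L_{s\zeta}\mid N]\big|\Big)\dd s.
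\end{equation}
Let $\kappa$ be either $\xi$ or $\zeta$, let $\kappa'$ be an independent copy, and now put $q=\langle\kappa,M^{-1}\kappa'\rangle$. Then
\begin{equation}\label{eq:square}
\E\big|\E[\kappa\tilde L_{s\kappa}\mid N]\big|^2=\E\big[\langle\kappa,\kappa'\rangle(e^{s^2q}-1-s^2q)\big]\le\E\big[|\kappa||\kappa'|q^2e^{|q|}\big].
\end{equation}
In both cases $\E q^2=\sum_j\theta_j^2$, where $\theta_j=\sigma_j/(16+k\sigma_j)$. Note that $\theta_j\le1/(j^2+k)$ and $\sum_j\theta_j\le1/8$. If $\kappa=\xi$, then $|\kappa||\kappa'|e^{|q|}\le2e^{1/8}$. If $\kappa=\zeta$, then $q=\sum_j\theta_jg_jg_j'$ with independent standard normal $g_j,g_j'$, and so
\[
\E q^4\le9(\E q^2)^2,\qquad\E e^{\pm4q}=\prod_j(1-16\theta_j^2)^{-1/2}\le2,\qquad\E|\zeta|^4\le12.
\]
By H\"older's inequality, in either case \eqref{eq:square} is at most $K\sum_j(j^2+k)^{-2}\le K(k+1)^{-3/2}$. Hence \eqref{eq:onestep} is at most $K(k+1)^{-3/4}$, and summing in \eqref{eq:lindeberg} proves \eqref{eq:clt}.

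Let $\bar\xi$ be the sample mean and let $\Sigma_n=n^{-1}\sum_i\xi_i\xi_i^\top-\bar\xi\bar\xi^\top$. Given the data, the bootstrap sum has $n$ independent and identically distributed centered terms, with $j$th coordinates bounded by $2/j$. By \eqref{eq:clt}, its normalized law is within $Kn^{-1/4}$ of $N(0,\Sigma_n)$. It remains to compare the two Gaussian laws. By restricting to the range of $\Sigma$ we may suppose that $\Sigma$ is invertible. The distance between them is at most
\[
\|\Sigma_n^{1/2}-\Sigma^{1/2}\|_{\HS}\le\|\Sigma^{-1/2}(\Sigma_n-\Sigma)\|_{\HS}.
\]
This inequality for Hilbert--Schmidt norms, also used by \citet{EMZ20}, follows from $|\sqrt a-\sqrt b|\le|a-b|/\sqrt a$ on taking matrix entries between eigenbases of $\Sigma$ and $\Sigma_n$. Finally,
\[
\E\|\Sigma^{-1/2}(\Sigma_n-\Sigma)\|_{\HS}^2\le\frac2n\E\big[|\Sigma^{-1/2}\xi|^2|\xi|^2\big]+2\E\big[|\Sigma^{-1/2}\bar\xi|^2|\bar\xi|^2\big]\le\frac{8p}n.\qedhere
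\]
\end{proof}

For the second lemma we pass to uniform margins. Given the data, draw $U_i$ uniformly from $[F(X_i-),F(X_i)]$ and $V_i$ uniformly from $[G(Y_i-),G(Y_i)]$, all independently. Then $U_i$ and $V_i$ are uniform on $(0,1)$, and $X_i=F^{-1}(U_i)$ and $Y_i=G^{-1}(V_i)$ a.s. From now on $C$ is the joint cdf of $(U_i,V_i)$. Let $\tilde F_n,\tilde G_n$ and $\tilde F_n^*,\tilde G_n^*$ be the empirical and bootstrap cdfs of these variables, and let $\tilde Q_n$ and $\tilde Q_n^*$ be the inverses of $\tilde G_n$ and $\tilde G_n^*$. As in \citet{BKa},
\begin{equation}\label{eq:composition}
R_n=\tilde F_n\circ R\circ\tilde Q_n,\qquad R_n^*=\tilde F_n^*\circ R\circ\tilde Q_n^*.
\end{equation}
The $V_i$ are a.s.\ continuity points of $R$, so we may replace $R$ by its left-continuous version. Then $R(u)=\mu([0,u))$ for a probability measure $\mu$ on $[0,1]$, which may have atoms at the endpoints.

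Put $t=n^{-1/2}$, let $I$ be the identity map, and define
\[
\alpha_n=\frac{\tilde F_n-I}t,\quad\beta_n=\frac{\tilde G_n-I}t,\quad\alpha_n^*=\frac{\tilde F_n^*-\tilde F_n}t,\quad\beta_n^*=\frac{\tilde G_n^*-\tilde G_n}t
\]
on $[0,1]$, and as zero elsewhere. For bounded Borel functions $\alpha$ and $\beta$ define
\[
\Lambda_n(\alpha,\beta)(u)=\alpha(R(u))+\frac1t\int\big[\one(v+t\beta(v)<u)-\one(v<u)\big]\dd\mu(v).
\]
By Fubini's theorem,
\begin{equation}\label{eq:lip}
\|\Lambda_n(\alpha,\beta)-\Lambda_n(\alpha',\beta')\|_1\le\int_0^1|\alpha-\alpha'|(R(u))\dd u+\int|\beta-\beta'|\dd\mu.
\end{equation}
An integral of this form and its Lipschitz bound appear in Lemmas 2.2 and 2.3 of \citet{BKb}, as a step toward Hadamard differentiability. We use $\Lambda_n$ without linearizing it.

\begin{lemma}[A common nonlinear approximation]\label{lem:common}
For all $P\in\mathcal P$ and all $n$,
\[
\E\|Z_n-\Lambda_n(\alpha_n,\beta_n)\|_1\le Kn^{-1/4}\quad\text{and}\quad\E\,d\big(Z_n^*,\Lambda_n(\alpha_n^*,\beta_n^*)\big)\le Kn^{-1/4}.
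\]
\end{lemma}

\begin{proof}
Write $\omega(\varphi;y,\delta)=\sup_{|y'-y|\le\delta}|\varphi(y')-\varphi(y)|$. If $\varphi$ is any of the four processes just defined, then
\begin{equation}\label{eq:modulus}
\E\,\omega(\varphi;y,\delta)^2\le K\delta\quad\text{for all nonrandom }y\text{ and }\delta\ge0.
\end{equation}
This follows from the maximal inequality that bounds the second moment of the supremum of an empirical process over a VC class by a constant times the second moment of an envelope \citep[Theorem 2.14.1]{VW23}. Here the class consists of indicators of intervals, with envelope $\one_{[y-\delta,y+\delta]}$. For the starred processes we apply it conditionally on the data and then take expectations.

Let $L$ be the least positive integer not smaller than $\|\alpha_n^*\|_\infty+\|\beta_n\|_\infty+\|\beta_n^*\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\PP(L=k)\le Ke^{-2(k-1)^2/9}$. By the Cauchy--Schwarz inequality and summation over $k$, a nonnegative random variable $T$ therefore satisfies $\E T\le Kt^{1/2}=Kn^{-1/4}$ as soon as
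\begin{equation}\label{eq:small}
\big(\E[T^2\one(L=k)]\big)^{1/2}\le Kk^2t^{1/2}\quad\text{for every }k\ge1.
\end{equation}
We fix $k$ and work on the event $\{L=k\}$, where $\tilde Q_n$ and $\tilde Q_n^*$ are uniformly within $kt$ of $I$. The nonrandom function $D(u)=\mu([u-kt,u+kt])$ satisfies $\int_0^1D(u)\dd u\le2kt$, and $|R(u')-R(u)|\le D(u)$ whenever $|u'-u|\le kt$. Put
\[
\Omega(\varphi)=\int_0^1\omega(\varphi;R(u),D(u))\dd u.
\]
By \eqref{eq:modulus} and the inequalities of Minkowski and Jensen,
\begin{equation}\label{eq:Omega}
\big(\E\,\Omega(\varphi)^2\big)^{1/2}\le K\int_0^1D(u)^{1/2}\dd u\le K(kt)^{1/2}.
\end{equation}

Since $v<\tilde Q_n(u)$ if and only if $\tilde G_n(v)<u$, we have $R(\tilde Q_n(u))=\int\one(\tilde G_n(v)<u)\dd\mu(v)$, and likewise with stars. So \eqref{eq:composition} gives
\[
Z_n-\Lambda_n(\alpha_n,\beta_n)=\alpha_n\circ R\circ\tilde Q_n-\alpha_n\circ R.
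\]
The $L^1$ norm of this difference is at most $\Omega(\alpha_n)$, which proves the first assertion. The same identities give
\begin{multline}\label{eq:Zstar}
Z_n^*(u)=\alpha_n^*(R(\tilde Q_n^*(u)))+\alpha_n(R(\tilde Q_n^*(u)))-\alpha_n(R(\tilde Q_n(u)))\\
+\frac1t\int\big[\one(v+t\beta_n(v)+t\beta_n^*(v)<u)-\one(v+t\beta_n(v)<u)\big]\dd\mu(v).
\end{multline}

We remove the displacement $t\beta_n(v)$ by a change of variable. Let $p=\lceil\sqrt n\rceil$, let $b$ be $1-t$ times the linear interpolant of $\beta_n$ on the grid $p^{-1}\mathbb Z$, and let $\tau=I+tb$. On $[0,1]$ the map $\tau$ is a convex combination of $I$ and the interpolant of $\tilde G_n$, with weight $t$ on $I$. Elsewhere it equals $I$. Thus $\tau$ is a strictly increasing, piecewise linear bijection of $\mathbb R$ that fixes $0$ and $1$. On $\{L=k\}$ we have $\|\tau-I\|_\infty\le kt$ and, because $1/p\le t$,
\begin{equation}\label{eq:interp}
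|b(v')-\beta_n(v)|\le\omega(\beta_n;v,(k+1)t)+kt\quad\text{whenever }|v'-v|\le kt.
\end{equation}
An increment of $\beta_n$ over one grid cell has variance at most $1/p$, so for a.e.\ $u$,
\begin{equation}\label{eq:jacobian}
\E|\tau'(u)-1|^2\le t^2p\le2t.
\end{equation}

Let $f=\Lambda_n(\alpha_n^*,\beta_n^*)$. Because $\tau$ is strictly increasing,
\[
f(\tau^{-1}(u))=\alpha_n^*(R(\tau^{-1}(u)))+\frac1t\int\big[\one(\tau(v+t\beta_n^*(v))<u)-\one(\tau(v)<u)\big]\dd\mu(v).
\]
Compare this with \eqref{eq:Zstar}, using Fubini's theorem and \eqref{eq:interp} with $v'=v+t\beta_n^*(v)$ and with $v'=v$. We obtain
\[
\|Z_n^*-f\circ\tau^{-1}\|_1\le2\Omega(\alpha_n^*)+2\Omega(\alpha_n)+2\int\omega(\beta_n;v,(k+1)t)\dd\mu(v)+2kt.
\]
By \eqref{eq:modulus} and \eqref{eq:Omega}, the left side satisfies \eqref{eq:small}.

It remains to bound $d(f\circ\tau^{-1},f)$. Take $\psi\in\Psi$. We may assume that $\psi(0,0)=0$, so that $|\psi(u,z)|\le1+|z|$. Since
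\[
\int_0^1\psi(u,f(\tau^{-1}(u)))\dd u=\int_0^1\psi(\tau(u),f(u))\tau'(u)\dd u,
\]
we have
\[
d(f\circ\tau^{-1},f)\le\int_0^1(1+|f(u)|)\big(|\tau'(u)-1|+|\tau(u)-u|\big)\dd u.
\]
On $\{L=k\}$ the factor $1+|f|$ is at most $1+k+D/t$, a nonrandom function with integral at most $4k$. By Minkowski's inequality and \eqref{eq:jacobian}, the left side of \eqref{eq:small} for $T=d(f\circ\tau^{-1},f)$ is at most $4k(\sqrt{2t}+kt)$. The second assertion now follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:process}]
By Lemma \ref{lem:common} we may replace $Z_n$ and $Z_n^*$ with $\Lambda_n(\alpha_n,\beta_n)$ and $\Lambda_n(\alpha_n^*,\beta_n^*)$. Let $S$ be the quantile function of $\mu$. The substitution $v=S(w)$ expresses $\Lambda_n(\alpha,\beta)$ as a nonrandom function of $(\alpha\circ R,\beta\circ S)$. This function is defined on all of $L^2[0,1]\oplus L^2[0,1]$ and, as in \eqref{eq:lip}, is $\sqrt2$-Lipschitz into $L^1[0,1]$.

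The pair $(\alpha_n\circ R,\beta_n\circ S)$ equals $n^{-1/2}\sum_i\xi_i$, and its starred version equals $n^{-1/2}\sum_i(W_i-1)\xi_i$, where $\xi_i$ is obtained by centering
\[
\big(\one(U_i\le R(\cdot)),\ \one(V_i\le S(\cdot))\big).
\]
Both components are indicators of intervals, since $R$ and $S$ are monotone. The $j$th coefficient of such an indicator in the cosine basis is bounded by $K/j$. After interleaving the two coefficient sequences and dividing by a universal constant, Lemma \ref{lem:hilbert} applies and completes the proof.
\end{proof}

\section{Sharpness of the rate}\label{sec:lower}

The lower bound comes from pairs whose members differ by an amount of order $n^{-1/2}$. Let $T$ be uniform on $[0,1]$, let $\varepsilon$ be an independent symmetric sign, and put $\delta=c/\sqrt n$ with $c=1/25$. Let $P_n$ be the distribution of
\[
(X,Y)=\begin{cases}(T,T+\delta)&\text{if }\varepsilon=1,\\(T+\delta,T)&\text{if }\varepsilon=-1.\end{cases}
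\]
The margins are equal and continuous, so $R=I$.

\begin{theorem}[Sharpness]\label{thm:lower}
Under $P_n$ we have $\liminf_n n^{1/4}\big(\E\|Z_n^*\|_1-\E\|Z_n\|_1\big)>1/100$.
\end{theorem}

Since $\Delta_n\ge\E_W\|Z_n^*\|_1-\E\|Z_n\|_1$, this gives the lower bound in Theorem \ref{thm:main}. In this example the bootstrap treats sampling noise as fine structure of the curve, and as a result it roughly triples the local variance. To show this we index the plot by pooled quantiles, as in \citet{PS68}.

Given a nondecreasing $A:(0,1)\to[0,1]$, add vertical segments to its graph to form a curve from $(0,0)$ to $(1,1)$. For each $s\in[0,1]$ this curve has exactly one point $(x,y)$ with $x+y=2s$. Define $\hat A(s)=y-x$.

\begin{lemma}\label{lem:rotate}
The function $\hat A$ is $2$-Lipschitz, and $\|\hat A-\hat B\|_1=\|A-B\|_1$ for any two such functions $A$ and $B$. If $A=F\circ G^{-1}$ for cdfs $F$ and $G$, then $\hat A\big(\tfrac12(F(z)+G(z))\big)=F(z)-G(z)$ for all $z$.
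\end{lemma}

\begin{proof}
Both coordinates are nondecreasing along the curve, which gives the Lipschitz bound. The map $(x,y)\mapsto((x+y)/2,y-x)$ has determinant one, and it carries the region between two completed graphs to the region between $\hat A$ and $\hat B$. Finally, $(G(z),F(z))$ lies on the completed graph of $A$ because $A(u)\le F(z)$ for $u\le G(z)$ and $A(u)\ge F(z)$ for $u>G(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $(T_i,\varepsilon_i)$ generate the $i$th pair, and put $\chi_i(x)=\one(x-\delta<T_i\le x)$. Then
\[
n(F_n-G_n)=\sum_i\varepsilon_i\chi_i,\qquad n(F_n^*-G_n^*)=\sum_i\varepsilon_iW_i\chi_i.
\]
The pooled cdfs $H_n=(F_n+G_n)/2$ and $H_n^*=(F_n^*+G_n^*)/2$ do not depend on the signs. Hence neither do their quantiles $z_s=H_n^{-1}(s)$ and $z_s^*=(H_n^*)^{-1}(s)$. The jumps of $H_n$ and $H_n^*$ are a.s.\ at most $\max_iW_i/(2n)$. Each moment of $W_1$ is bounded in $n$, so $\E\max_iW_i=O(n^{1/8})$. Lemma \ref{lem:rotate} now gives
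\begin{align}
\sqrt n\,\E\|Z_n\|_1&=\int_0^1\E\Big|\sum_i\varepsilon_i\chi_i(z_s)\Big|\dd s+O(n^{1/8}),\label{eq:true}\\
\sqrt n\,\E\|Z_n^*\|_1&=\int_0^1\E\Big|\sum_i\varepsilon_i\big(W_i\chi_i(z_s^*)-\chi_i(z_s)\big)\Big|\dd s+O(n^{1/8}).\label{eq:boot}
\end{align}

For $l=0,1,2$ let $S_l(x)=(n\delta)^{-1}\sum_iW_i^l\chi_i(x)$, with $W_i^0=1$. Let $a_0=a_1=1$ and $a_2=2$, so that $n^{-1}\sum_iW_i^l\to a_l$ in mean. We claim that there are random variables $e_n\ge0$ with $\E e_n\to0$ such that
\begin{equation}\label{eq:window}
\sup_{x\in\mathbb R}S_l(x)\le a_l+e_n,\qquad\inf_{\delta\le x\le1}S_l(x)\ge a_l-e_n.
\end{equation}
Split $[0,1]$ into $M=\lceil n^{3/5}\rceil$ equal cells. For each cell $E$, conditioning on the weights shows that $(M/n)\sum_iW_i^l(\one(T_i\in E)-1/M)$ has fourth moment $O(M^2/n^2)$. The largest absolute value over all cells thus has fourth moment $O(M^3/n^2)$, which tends to zero. A window of length $\delta$ meets at most $M\delta+2$ cells, and contains at least $M\delta-2$ cells if it lies in $[0,1]$. Since $M\delta\to\infty$, \eqref{eq:window} follows.

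Apply the Cauchy--Schwarz inequality in \eqref{eq:true}. Because $n\delta=c\sqrt n$, \eqref{eq:window} gives
\begin{equation}\label{eq:trueupper}
\limsup_n n^{1/4}\E\|Z_n\|_1\le\sqrt c.
\end{equation}

Next fix $s\in(0,1)$. Both $z_s$ and $z_s^*$ tend to $s$ in probability. On the event $\{|z_s^*-z_s|\ge\delta\}$ the two windows in \eqref{eq:boot} are disjoint, so the squared coefficients of the signs sum to
\[
n\delta\big(S_2(z_s^*)+S_0(z_s)\big)=c\sqrt n\,(3+o_{\PP}(1)).
\]
On the complementary event, \eqref{eq:window} with $l=1$ gives $|H_n^*(z_s)-H_n^*(z_s^*)|\le\delta(1+e_n)$. Both $H_n^*(z_s^*)$ and $H_n(z_s)$ equal $s+o_{\PP}(\delta)$, so on that event $\sqrt n|H_n^*(z_s)-H_n(z_s)|\le c+o_{\PP}(1)$. Given the data, $\sqrt n(H_n^*(z_s)-H_n(z_s))$ is a normalized sum of bounded, centered, independent and identically distributed terms, whose variance tends to $s(1-s)$ in probability. By the central limit theorem,
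\[
\limsup_n\PP(|z_s^*-z_s|<\delta)\le\frac{2c}{\sqrt{2\pi s(1-s)}}\le\frac c{\sqrt{s(1-s)}}.
\]
The sharp Khinchin inequality of \citet{Sz76} states that $\E|\sum_i\varepsilon_ix_i|\ge(\frac12\sum_ix_i^2)^{1/2}$ for real $x_i$. Apply it in \eqref{eq:boot} conditionally on the $T_i$ and $W_i$, and use Fatou's lemma. This gives
\[
\liminf_n n^{1/4}\E\|Z_n^*\|_1\ge\sqrt{\frac{3c}2}\int_0^1\Big(1-\frac c{\sqrt{s(1-s)}}\Big)\dd s=\sqrt{\frac{3c}2}\,(1-\pi c)>1.07\sqrt c.
\]
Since $0.07\sqrt c>1/100$, comparison with \eqref{eq:trueupper} finishes the proof.
\end{proof}

\section{Exactness of coverage}\label{sec:coverage}

Closeness of $J_n^*$ to $J_n$ yields exact coverage provided that $J_n$ does not develop atoms. Along a sequence of distributions the limit of $\|Z_n\|_1$ need not have the form \eqref{eq:limit}, so the usual results on norms of Gaussian processes do not apply. We first describe the possible limits, and then show that those arising from $\mathcal P_\eta$ have no atoms.

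Let $\mathbb C$ be the space of pairs $(\alpha,\beta)$ of continuous functions on $[0,1]$ vanishing at both endpoints, with norm $\|\alpha\|_\infty+\|\beta\|_\infty$. Consider any sequence $P_n$ in $\mathcal P$, possibly indexed by a subsequence of the integers. Let $\mu_n$, $C_n$ and $\Lambda_n$ be the objects associated with $P_n$ in Section \ref{sec:upper}. By compactness we may pass to a subsequence along which $\mu_n\to\mu$ weakly and $C_n\to C$ uniformly. In the next two lemmas, $R(u)=\mu([0,u))$, the Lebesgue decomposition of $\mu$ is $r\dd u+\mathrm d\mu_s$, and $\B=(\B_1,\B_2)$ is the pair of bridges associated with $C$.

\begin{lemma}\label{lem:limits}
There are finite measures $m_{\alpha,\beta}$ on $[0,1]$, indexed by $\mathbb C$, with $m_{0,0}=0$ and
\begin{align}
|m_{\alpha,\beta}-m_{\alpha',\beta'}|&\le|\alpha-\alpha'|\circ R\dd u+|\beta-\beta'|\dd\mu,\label{eq:mupper}\\
m_{\alpha,\beta}&\ge|\alpha\circ R-r\beta|\dd u+|\beta|\dd\mu_s,\label{eq:mlower}
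\end{align}
such that $\|Z_n\|_1\rightsquigarrow A(\B)$ along a further subsequence, where $A(\alpha,\beta)=m_{\alpha,\beta}([0,1])$. If $P_n$ does not depend on $n$, then equality holds in \eqref{eq:mlower}.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, the measures $|\Lambda_n(\alpha,\beta)|\dd u$ are $1$-Lipschitz functions of $(\alpha,\beta)$ in total variation, and they vanish at $(0,0)$. Since $\mathbb C$ is separable, a diagonal argument gives a subsequence along which they converge weakly for every $(\alpha,\beta)\in\mathbb C$. Call the limits $m_{\alpha,\beta}$. Note that $\mu_n([0,u))\to R(u)$ for a.e.\ $u$.

In the integral term of $\Lambda_n(\alpha,\beta)-\Lambda_n(\alpha',\beta')$, the point $v$ contributes a function of $u$ that has $L^1$ norm at most $|\beta(v)-\beta'(v)|$ and is supported within $O(t)$ of $v$. So for continuous $\phi\ge0$,
\[
\limsup_n\int_0^1\phi\,|\Lambda_n(\alpha,\beta)-\Lambda_n(\alpha',\beta')|\dd u\le\int_0^1\phi\,|\alpha-\alpha'|\circ R\dd u+\int\phi\,|\beta-\beta'|\dd\mu,
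\]
which implies \eqref{eq:mupper}. For any continuous $\phi$ we also have
\[
\frac1t\int_0^1\phi(u)\big[\one(v+t\beta(v)<u)-\one(v<u)\big]\dd u\to-\phi(v)\beta(v)
\]
uniformly in $v\in[0,1]$. Near the endpoints this uses $\beta(0)=\beta(1)=0$. Hence $\Lambda_n(\alpha,\beta)\dd u$ converges weakly to the signed measure $\alpha\circ R\dd u-\beta\dd\mu$. The variation of this limit is dominated by $m_{\alpha,\beta}$, which is \eqref{eq:mlower}.

The processes $\alpha_n$ and $\beta_n$ are uniform empirical processes, so they are asymptotically tight in the uniform norm. The Lindeberg theorem identifies their joint finite-dimensional limits, and thus $(\alpha_n,\beta_n)\rightsquigarrow\B$. By \eqref{eq:lip} and the extended continuous mapping theorem \citep[Theorem 1.11.1]{VW23}, $\|\Lambda_n(\alpha_n,\beta_n)\|_1\rightsquigarrow A(\B)$. Lemma \ref{lem:common} transfers this convergence to $\|Z_n\|_1$.

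Suppose finally that $P_n$ is constant. The integral term of $\Lambda_n(\alpha,\beta)$ is linear in $\mu$, and for a signed measure $\nu$ in place of $\mu$ its $L^1$ norm is at most $\int|\beta|\dd|\nu|$. If $\nu$ has a continuous density $g$, the substitution $v=u-tw$ shows that this term converges boundedly to $-g(u)\beta(u)$ on $(0,1)$. By approximation, the same limit holds in $L^1$ for $g=r$. Therefore $A(\alpha,\beta)\le\|\alpha\circ R-r\beta\|_1+\int|\beta|\dd\mu_s$, which forces equality in \eqref{eq:mlower}.
\end{proof}

For fixed $P$ the limit does not depend on the subsequence, so Lemma \ref{lem:limits} proves \eqref{eq:limit}. The next proof slices a Gaussian measure along lines, a standard device described by \citet{DLS98}. Its main step is to find part of the curve where the horizontal and vertical sampling errors cannot cancel.

\begin{lemma}\label{lem:atoms}
If every $P_n$ belongs to $\mathcal P_\eta$, then the distribution of $A(\B)$ has no atoms.
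\end{lemma}

\begin{proof}
The covariance of $f(U_i)$ and $g(V_i)$ equals that of $\E[f(U_i)\mid X_i]$ and $\E[g(V_i)\mid Y_i]$. The correlation bound $1-\eta$ therefore holds under $C_n$. It passes to $(U,V)\sim C$, first for continuous functions and then, by density, for square integrable functions. Also $\eta\le\int_0^1R(u)\dd u\le1-\eta$.

For finite signed measures $\nu_1,\nu_2$ on $[0,1]$, the pair $(\int\B_1\dd\nu_1,\int\B_2\dd\nu_2)$ has the same covariance matrix as $(\nu_1([U,1]),\nu_2([V,1]))$. By a \emph{tent} we mean a continuous triangular function of height one with support in $(0,1)$. If $g$ is a tent, then
\[
\Big|\int g\dd\nu_1\Big|^2=\mathrm{Cov}\big(g'(U),\nu_1([U,1])\big)^2\le\frac{\|g'\|_2^2}\eta\,\mathrm{Var}\Big(\int\B_1\dd\nu_1+\int\B_2\dd\nu_2\Big).
\]
So $h=(g,0)$ belongs to the Cameron--Martin space of $\B$, and similarly so does $h=(0,g)$. For each such $h$ we may write $\B=\theta h+\B'$, with $\theta$ a nondegenerate normal variable independent of $\B'$. Define the Borel set
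\[
E_h=\Big\{z\in\mathbb C:\liminf_{\lambda\to0}\frac{|A(z+\lambda h)-A(z)|}{|\lambda|}>0\Big\}.
\]
On a line parallel to $h$, the points of $E_h\cap\{A=x\}$ are isolated, hence countable. Conditioning on $\B'$ gives $\PP(\B\in E_h,\,A(\B)=x)=0$ for every $x$. It now suffices to find countably many such $h$ for which $\B\in\bigcup_hE_h$ a.s.

Comparing \eqref{eq:mlower} with \eqref{eq:mupper} at $(\alpha',\beta')=(0,0)$ shows that
\begin{equation}\label{eq:nocancel}
m_{\alpha,\beta}(O)=\int_O|\alpha\circ R|\dd u+\int_O|\beta|\dd\mu
\end{equation}
for every Borel set $O$ on which $r\beta\,(\alpha\circ R)\le0$ Lebesgue-a.e. There are three cases.

\emph{Case 1: $\mu$ has an atom of mass $\ell>0$ at some $v\in(0,1)$.} Choose a tent $g$ with its peak at $v$ and $\int_{\{v\}^c}g\dd\mu\le\ell/2$. By \eqref{eq:nocancel}, $m_{\alpha,\beta+\lambda g}(\{v\})=\ell|\beta(v)+\lambda|$. By \eqref{eq:mupper}, the mass outside $\{v\}$ differs from its value at $\lambda=0$ by at most $|\lambda|\ell/2$. Thus $E_{(0,g)}$ contains $\{\beta(v)\ne0\}$, which has probability one.

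\emph{Case 2: $R$ equals some $y\in(0,1)$ on a maximal open interval $O$ of length $\ell>0$.} Choose a tent $g$ with its peak at $y$ and $\int_{O^c}g\circ R\dd u\le\ell/2$. Since $\mu(O)=0$, we have $m_{\alpha+\lambda g,\beta}(O)=\ell|\alpha(y)+\lambda|$. As before, $E_{(g,0)}$ contains $\{\alpha(y)\ne0\}$, which has probability one.

\emph{Case 3: neither of the above.} Then $R$ is continuous on $(0,1)$, and it is strictly increasing on the nonempty interval $(u_0,u_1)=\{u\in(0,1):0<R(u)<1\}$. Suppose that $\alpha(R(u))\beta(u)<0$ for some $u\in(u_0,u_1)$. This product is then negative and bounded away from zero on an open interval $O\subset(u_0,u_1)$. Choose a tent $g$ with rational knots and support in $R(O)$. Then $g\circ R$ vanishes outside $O$, so \eqref{eq:mupper} and \eqref{eq:nocancel} give
\[
|A(\alpha+\lambda g,\beta)-A(\alpha,\beta)|=|\lambda|\int_Og\circ R\dd u
\]
for small $\lambda$. The integral is positive, so $(\alpha,\beta)\in E_{(g,0)}$. It remains to show that the event
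\[
H=\{\B_1(R(u))\B_2(u)\ge0\text{ for all }u\in(u_0,u_1)\}
\]
has probability zero.

Let $v_k\downarrow u_0$, and let $a_k$ and $b_k$ be $\B_1(R(v_k))$ and $\B_2(v_k)$ divided by their standard deviations. We may assume that their correlations converge to some $\rho\le1-\eta$. The sequences $R(v_k)$ and $v_k$ have limits in $[0,1)$, and at least one limit is zero. Since $|\mathrm{Cov}(\B_i(y),\B_j(v))|\le y$, a standardized bridge value at a time tending to zero is asymptotically uncorrelated with every fixed value of either bridge. By joint normality it is asymptotically independent of any finite collection of such values, and hence of any fixed event in $\sigma(\B)$. If both limits are zero, this applies to $(a_k,b_k)$ jointly, and
\[
\PP(H\cap\{a_kb_k<0\})\to\PP(H)\arccos(\rho)/\pi.
\]
If only one limit is zero, the other standardized value converges a.s.\ to a nonzero random variable, and the same probability tends to $\PP(H)/2$. But $H\cap\{a_kb_k<0\}$ is empty, so $\PP(H)=0$.
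\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
For (a), put $\theta=(n^{1/4}\epsilon)^{-1/2}$. By Theorem \ref{thm:main} and Markov's inequality, $\Delta_n\le\epsilon\theta$ outside an event of probability at most $K\theta$. When $\Delta_n\le\epsilon\theta$, integrating $J_n^*-J_n$ over $[c_n^*,c_n^*+\epsilon]$ and over $[c_n^*-\epsilon,c_n^*]$ gives
\[
J_n(c_n^*+\epsilon)\ge\gamma-\theta,\qquad J_n(c_n^*-\epsilon)\le\gamma+\theta.
\]
In that case $\|Z_n\|_1>c_n^*+\epsilon$ implies $J_n(\|Z_n\|_1-)\ge\gamma-\theta$, an event of probability at most $1-\gamma+\theta$. Similarly, $\|Z_n\|_1\le c_n^*-\epsilon$ implies $J_n(\|Z_n\|_1)\le\gamma+\theta$, an event of probability at most $\gamma+\theta$. This proves (a).

Suppose next that, along a sequence of distributions, $J_n$ converges to a continuous cdf $J$. By Theorem \ref{thm:main} and P\'olya's theorem, $\|J_n^*-J\|_\infty\to0$ in probability. Moreover $J(\|Z_n\|_1)$ is asymptotically uniform on $[0,1]$. The inclusions
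\[
\{J_n^*(\|Z_n\|_1)<\gamma\}\subseteq\{\|Z_n\|_1\le c_n^*\}\subseteq\{J_n^*(\|Z_n\|_1-)\le\gamma\}
\]
then show that the coverage tends to $\gamma$. By Lemmas \ref{lem:limits} and \ref{lem:atoms}, every subsequence of any sequence in $\mathcal P_\eta$ has a further subsequence of this kind. This proves (b).

For (c), fix $P$. By Lemma \ref{lem:limits}, $A$ is a continuous seminorm on $\mathbb C$. We use three properties of a centered Gaussian measure on a separable Banach space \citep{Bg98}: it is log-concave, its support contains zero, and it gives probability zero or one to each closed subspace. By the first two, $\log\PP(A(\B)\le x)$ is finite and concave for $x>0$, hence continuous there. By the third, $\PP(A(\B)=0)$ is zero or one. So $\Pi_n(P,0)\to\gamma$ unless $A(\B)=0$ a.s.

Suppose that $A(\B)=0$ a.s. Then \eqref{eq:limit} shows that $\mu_s((0,1))=0$, so $R$ is continuous on $(0,1)$. It also shows that $\one(U\le R(u))-r(u)\one(V\le u)$ has variance zero for a.e.\ $u$. Since $r\ge0$, for each such $u$ either $R(u)\in\{0,1\}$, or the two indicators agree a.s.\ and $R(u)=u$. By continuity, $R\equiv0$, $R\equiv1$ or $R=I$. In the last case $U=V$ a.s., and $F$ is continuous because its range contains $(0,1)$. Both $X$ and $Y$ then solve the equation $F(x)=U$, whose solution is a.s.\ unique, so $X=Y$ a.s.

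Conversely, in each of the three listed cases $\|Z_n\|_1$ and $c_n^*$ are a.s.\ constant. Then $\Pi_n(P,0)\in\{0,1\}$ for every $n$, so it cannot converge to $\gamma$.
\end{proof}

\section{Independent samples of unequal sizes}\label{sec:indep}

Suppose that $m$ observations from $F$ and $n$ observations from $G$ are drawn independently and resampled separately. Put $N=\min(m,n)$, and normalize the P--P process and its bootstrap version by $\sqrt N$. Then Theorem \ref{thm:process}, the upper bound in Theorem \ref{thm:main}, and Theorem \ref{thm:coverage}(a) hold with $N$ in place of $n$, with no restriction on $m/n$.

To verify this, set $t=N^{-1/2}$ in the definitions preceding Lemma \ref{lem:common}, and $p=\lceil\sqrt N\rceil$ in its proof. Each of the four marginal processes is now an ordinary empirical or bootstrap process multiplied by $\sqrt{N/m}$ or $\sqrt{N/n}$. These factors are at most one, so \eqref{eq:modulus}, \eqref{eq:jacobian} and the tail bound for $L$ still hold, and with them Lemma \ref{lem:common}. In the proof of Theorem \ref{thm:process}, apply Lemma \ref{lem:hilbert} to each sample, and use the fact that the Wasserstein distance between two product laws is at most the sum of the distances between their factors.

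Theorem \ref{thm:coverage}(b) also carries over when $m/n$ stays bounded away from zero and infinity. Along a subsequence the two factors have positive limits, and $\B_1$ and $\B_2$ become positive multiples of independent Brownian bridges. The proofs of Lemmas \ref{lem:limits} and \ref{lem:atoms} are unaffected by this scaling. The ordinary bootstrap ball therefore has asymptotically exact coverage, uniformly over all $F$ and $G$ for which the area under the curve lies in $[\eta,1-\eta]$.

\end{document}
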